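# A Sixth-Root Limit for Source-Based Background Correction in Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Two event streams can look coupled because they share a fluctuating background. Chen et al. (2023) correct for this by letting the source stream stand in for the background of the target. We determine how far this idea can be taken. We study one-way, short-range excitation from a Poisson source with unknown intensity. The target's background is an unknown short-range linear filter of that intensity, plus an independent stationary mixing process. We assume moment bounds and a mean source rate bounded below, but no smoothness or stationarity of the source. The minimax error for the total impact, from a record of length $T$, is then of order

$$T^{-1/2}+\min\{v,\;T^{-1/6}\},$$

where $v$ bounds the variance of the source's background. So no method improves on ignoring the background by more than a constant factor, in the worst case, until $T$ is of order $v^{-6}$. Knowing the source intensity would instead give $T^{-1/2}$. An estimator built from cumulants up to order four attains the rate. The exponent $1/6$ persists for smooth, nearly constant backgrounds when the impact function is smooth.

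## 1 Introduction

Neurons respond to a common stimulus, and traders respond to common news. In such data, an excess of target events just after source events has two explanations. The target may respond to the source's *events*, or it may follow the source's *rate*, possibly with a delay. A Hawkes process with constant baselines attributes both effects to its impact function.

Chen et al. (2023) proposed an appealing remedy. Their Proposition 3 addresses the error that remains when the source's background is available as a regressor. That background is not observed, so their estimator uses a smoothed copy of the source events in its place. It works well in their simulations, needs no repeated trials, and does not require the background to be slower than the interaction. This leaves open what the substitution costs, and whether a better method could avoid the cost.

We answer this question in a model where the premise of the method holds exactly. All background shared with the target is a linear function of the source's intensity, with unknown gain and lags. The coupling is one-way and excitatory. Under Assumptions 1–3 below, our contributions are as follows.

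- **A lower bound.** Every estimator of the total impact has worst-case error at least of order $T^{-1/2}+\min\{v,T^{-1/6}\}$. This holds even when the impact is a square window of known width, for which the construction uses very fast backgrounds.
- **A smooth example.** For a smooth impact function of known shape, the error is at least of order $T^{-1/6-\epsilon}$ for every $\epsilon>0$. This holds even when the source intensity is nearly constant in $C^k$.
- **A matching estimator.** One estimator attains the first bound for all $v$. It needs neither the shape of the impact function nor any smoothness of the background. With the source intensity known, the rate is $T^{-1/2}$, so the substitution can cost a cube root.

## 2 Related Work

**Hawkes processes with hidden backgrounds.** Hawkes (1971) observed that excitation and a random background can have the same second-order statistics. Petrillo (2026) characterizes the stationary univariate Hawkes processes with continuous kernels that are exactly Cox processes, using gamma filtering for the exponential kernel. Achab et al. (2018) estimate integrated kernels from cumulants when baselines are constant.

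The closest work is Jung and Lee (2026), where a stationary common signal reaches each stream through a response filter. They prove second-order non-identification, generic local identification from third-order cumulants, and asymptotic normality in a restricted parametric family. Their model allows feedback and self-excitation, which ours does not. In the one-way model we obtain a global guarantee that is uniform over nonstationary sources, together with a matching lower bound. We know of no earlier minimax rate for this model.

**Methods based on timescales.** Jitter methods (Amarasingham et al., 2012) assume that the background is slower than the interaction. Mossel and Sridhar (2026) recover the dependency graph when baselines are Lipschitz and kernels jump at lag zero. Our estimator uses neither kind of assumption.

**Cumulants and conjugate priors.** Using higher cumulants to handle a noisy regressor goes back to Geary (1942) and Reiersøl (1950). Kivva et al. (2023) and Tramontano et al. (2025) use them for linear models with latent confounders. Our lower bounds rest on the linear posterior means of conjugate priors (Diaconis and Ylvisaker, 1979; Lo, 1982) and on the comparison of two mixtures (Tsybakov, 2009). Matching two moments also produces a sixth-root rate for two-component mixtures (Heinrich and Kahn, 2018).

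## 3 Analysis and Methods

### 3.1 Basic Concepts

For a measure $\mu$ and a function $w$, write $\mu(w)=\int w\,d\mu$ and $\mu^*w(x)=\int w(x+r)\,\mu(dr)$. We identify an integrable function with the measure that it defines. Convolution is denoted by $*$.

Two fixed test functions will be used:

$$\phi(x)=(1-|x|)_+,\qquad \chi(x)=\sum_{|k|\le3}\phi(x-k).$$

Thus $\chi=1$ on $[-3,3]$. The letters $c,C$ denote positive constants that do not depend on $T$ or $v$ and may change from line to line.

### 3.2 Representative Model

We observe a source $N_i$ and a target $N_j$ on $[0,T]$. The source is a Poisson process on $\mathbb R$ with unknown, deterministic, locally integrable intensity $\lambda$ and mean measure $\Lambda$. Given $N_i$ and a process $u$, the target is Poisson with intensity

$$\lambda_j(t)=u(t)+(g*\lambda)(t)+\int h(t-x)\,dN_i(x).\tag{1}$$

Here $g$ is the background filter, $u$ is the target's private background, and $h$ is the impact function. All are unknown. We estimate the **total impact** $\theta=\int h$, the mean number of target events caused by one source event. Fix a constant $B\ge5^8$.

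**Assumption 1 (short range).** The function $h\ge0$ is supported in $[0,1]$, and $\theta\le1$. The filter $g$ is a signed measure on $[-1,1]$ with total variation at most $1$.

**Assumption 2 (source).** Let $m(t)=\Lambda([t,t+1])$, and let $\langle\cdot\rangle$ denote the average over $t\in[0,T-1]$. Then

$$\langle m\rangle\ge\tfrac12,\qquad\langle m^8\rangle\le B,\qquad\big\langle(m-\langle m\rangle)^2\big\rangle\le v.$$

**Assumption 3 (private background).** The process $u$ is strictly stationary and independent of $N_i$. It satisfies $\mathbb E(\int_0^1|u|)^8\le B$, and $u+g*\lambda\ge0$ on $[0,T]$ almost surely. If $\rho(k)$ is the maximal correlation between $u$ on $(-\infty,0]$ and $u$ on $[k,\infty)$, then $\sum_{k\ge1}\rho(k)\le B$.

Call this model $\mathcal M(T,v)$, and put

$$r(T,v)=T^{-1/2}+\min\{v,T^{-1/6}\}.$$

The lagged sinusoidal backgrounds and the common cluster-process backgrounds simulated by Chen et al. have the form (1), with $g$ a point mass and $u$ constant. Their square impact function has amplitude $\theta/\sigma_h$.

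### 3.3 Limits on the Error

**Proposition 1.** Fix $\sigma_h\in(0,1]$ and let $h_0=\sigma_h^{-1}\mathbf 1_{[0,\sigma_h]}$. There are $c,T_0>0$ such that, for all $T\ge T_0$ and $v\ge0$,

$$\inf_{\hat\theta}\ \sup_{\mathcal M(T,v)}\mathbb E|\hat\theta-\theta|\ge c\,r(T,v).$$

This remains true when the supremum is restricted to $h=\theta h_0$ and $g\in\{0,h_0,-h_0\}$.

In particular, for $v>0$ and $K>1/c$, a worst-case error of $v/K$ requires $T\ge(cK/v)^6$. In this regime, halving the minimax rate takes 64 times as much data.

The next result shows that the exponent is not caused by rough backgrounds or by the private background.

**Proposition 2.** Fix a $C^\infty$ probability density $h_0$ supported in $[0,1]$, an integer $k\ge0$, and $\epsilon>0$. Restrict $\mathcal M(T,1)$ to parameters for which

- $h$ and $g$ are multiples of $h_0$,
- $u$ is a constant, and
- $\|\lambda-1\|_{C^k[-1,T+1]}\le\epsilon$.

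For all large $T$, the minimax value of $\mathbb E|\hat\theta-\theta|$ over this class is at least $cT^{-1/6-\epsilon}$.

### 3.4 Proposed Method

We look for the pair $(g,h)$ whose removal leaves no dependence between the streams.

Let $z$ and $w$ range over the Sobolev space $H_0^1(-5,5)$, and let $\eta$ range over $H_0^1(-4,4)$. Define

$$\hat M(z,\eta)=\frac1{T-12}\int_6^{T-6}\prod_{x\in N_i}\big(1+z(x-t)\big)\prod_{y\in N_j}\big(1+\eta(y-t)\big)\,dt.$$

Throughout, such expressions are formal power series in the test functions, **truncated after total degree four**. The coefficients of $\hat M$ are therefore sums over at most four distinct nearby events. The norm of a series is the sum of the operator norms of its multilinear coefficients. Its *mixed part* consists of the terms of positive degree in both arguments.

Put $M=\mathbb E\hat M$, $F=\log M$ and $\hat F=\log\hat M$. Let $S$ be uniform on $[6,T-6]$, and write $\Lambda_S(w)=\Lambda(w(\cdot-S))$. Conditioning on $(N_i,u)$ and applying the Poisson factorial moment formula twice gives

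$$F(z,\eta)=\psi\big((1+z)e^{h^*\eta}-1+g^*\eta\big)+U(\eta),\tag{2}$$

where

$$\psi(w)=\log\mathbb E e^{\Lambda_S(w)}=\sum_n\frac{\kappa_n(w,\dots,w)}{n!},\qquad U(\eta)=\log\mathbb Ee^{u(\eta)}.$$

The term $U$ separates because $u$ is stationary and independent of the source.

Let $\Theta$ be the set of pairs $(g',h')$ satisfying Assumption 1, with $h'$ allowed to be a measure. Define

$$L(g',h')=\Big\|\text{mixed part of }F\big((1+w-g'^*\eta)e^{-h'^*\eta}-1,\ \eta\big)\Big\|,$$

and define $\hat L$ in the same way from $\hat F$. At the true pair the series equals $\psi(w)+U(\eta)$, so $L(g,h)=0$. Our estimator is

$$(\hat g,\hat h)\in\arg\min_\Theta\hat L,\qquad\hat\theta=\hat h([0,1]).\tag{3}$$

It involves no estimate of $\lambda$ or $u$, and no knowledge of $v$ or $B$.

**Proposition 3.** There are $C,T_0$, depending only on $B$, such that for all $T\ge T_0$ and $v\ge0$ the estimator (3) satisfies

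$$\sup_{\mathcal M(T,v)}\mathbb E|\hat\theta-\theta|\le C\,r(T,v).$$

Propositions 1 and 3 determine the minimax rate. Two benchmarks help to interpret it. Write $\hat F_{pq}$ for the part of $\hat F$ of degree $p$ in $z$ and degree $q$ in $\eta$.

**Proposition 4.** The following hold uniformly over $\mathcal M(T,v)$, for $T\ge T_0$.

(a) The covariance estimator $\hat F_{11}(\phi,\chi)/\hat F_{10}(\phi)$, clipped to $[0,1]$ and with $0/0=0$, has mean absolute error at most $C(v+T^{-1/2})$.

(b) If $\lambda$ is known, there is an unbiased estimator with variance at most $C/T$.

The estimator in (a) makes no correction for the background. It is nevertheless rate-optimal whenever $v\le T^{-1/6}$. All proofs are in the Appendix.

## 4 Examples

### 4.1 A Background That Defeats Regression on the Source

Let $\Gamma$ be a gamma random measure. It has independent increments, and $\Gamma(I)$ has shape $|I|/s$ and scale $s$. Its mean is $1$ and its variance is $s$ per unit time. Given $\Gamma$, let $\tilde N$ be Poisson with mean measure $\Gamma$, and list its points $x_k$ with multiplicity. Put $\beta=s/(1+s)$.

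Lo (1982) shows that, given $\tilde N$, the measure $\Gamma$ is gamma with shape measure $dt/s+\tilde N$ and scale $\beta$. Equivalently, given $\tilde N$,

$$\Gamma\overset d=\Gamma_0+\beta\sum_kE_k\delta_{x_k}.\tag{4}$$

Here $\Gamma_0$ is gamma with shape measure $dt/s$ and scale $\beta$, the $E_k$ are standard exponential, and all are independent.

Consider the idealized source $\tilde N$, which is the limit of sources driven by narrower and narrower smoothings of $\Gamma$. Let the target have intensity $1+h_0*\Gamma$, so that $\theta=0$. By (4),

$$\mathbb E[\lambda_j\mid\tilde N]=2-\beta+\beta\,h_0*\tilde N.$$

This is exactly a standard Hawkes intensity with total impact $\beta$. It minimizes the expected Poisson loss among all intensities computed from the source. Hence the population objective of Chen et al. is minimized with zero weight on the smoothed regressor and a spurious impact $\beta h_0$, whatever the smoothing width.

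### 4.2 Reversing the Residual

Regression can be improved upon by examining the variability of the target. To hide the impact from that as well, we reverse the sign of the residual in (4).

In one scenario, each source event carries the random weight $\beta E_k$, all of it due to background. In the other it carries $2\beta-\beta E_k$: a true impact $2\beta$, and a background of the opposite sign. These weights have the same mean and variance. They first differ in the third moment, by order $\beta^3$. Telling them apart therefore takes time of order $\beta^{-6}$. Appendix A makes this precise.

## 5 Conclusion

In model (1), the source events carry enough information to remove a shared background of any timescale. The worst-case price is the rate $T^{-1/6}$, and this rate is sharp.

The lower bounds use an unknown filter. They do not apply when the two backgrounds are known to be identical. We have not determined the rate when a discontinuous impact is combined with smooth backgrounds, and we do not treat inhibition, feedback or self-excitation. The estimator (3) establishes the rate, but we make no claim about its computational cost.

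## Appendix A Proofs of the Lower Bounds

Write $H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. This quantity is subadditive over products and cannot increase under a measurable map. The total variation distance satisfies $\mathrm{TV}\le H$.

We use Le Cam's bound. Suppose that $\theta$ is constant under each of two priors, that the two values differ by $\Delta$, and that the resulting data laws satisfy $\mathrm{TV}\le1/2$. Then the minimax risk is at least $\Delta/4$.

A prior may put mass $p$ outside the model. Conditioning it on the model changes its data law by at most $p$. Outside the model, intensities are replaced by their positive parts.

### A.1 Preliminary Lemma

**Lemma A.1.** Let $b_1,\dots,b_n\ge0$ satisfy $\int b_k\le1$, and let $b\ge\sum_kb_k$ be integrable. Let $\xi_1,\dots,\xi_n$ be independent random functions with $|\xi_k|\le b_k/2$. Let $Q_\pm$ be the law of the Cox process with intensity $b\pm\sum_k\xi_k$. With $\|\xi\|_k^2=\int\xi^2/b_k$,

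$$H^2(Q_+,Q_-)\le C\sum_k\Big\{\|\mathbb E\xi_k\|_k^2+\big(\mathbb E\|\xi_k\|_k^3\big)^2\Big\}.$$

*Proof.* Each process is a superposition of independent processes with intensities $b_k\pm\xi_k$ and $b-\sum_k b_k$. It therefore suffices to treat $n=1$ and $b=b_1$.

Let $\Pi$ be the Poisson law with intensity $b$, and let $\#$ denote the number of points. The densities of $Q_\pm$ with respect to $\Pi$ are $q_\pm=\mathbb E\ell(\pm\xi)$, where

$$\ell(\xi)=e^{-\int\xi}\prod_x\big(1+\xi(x)/b(x)\big).$$

We have $\ell(\xi)+\ell(-\xi)\ge2\sqrt{\ell(\xi)\ell(-\xi)}\ge2^{-\#}$. Hence

$$H^2\le\int\frac{(q_+-q_-)^2}{q_++q_-}\,d\Pi\le\|q_+-q_-\|_*^2,$$

where $\|\cdot\|_*$ is the norm of $L^2(2^{\#}\Pi)$. For complex $\zeta$, the Poisson generating functional gives

$$\|\ell(\zeta\xi)\|_*^2=\exp\Big\{\int b+2\operatorname{Re}\zeta\int\xi+2|\zeta|^2\|\xi\|_1^2\Big\}.$$

Since $|\int\xi|\le\|\xi\|_1$, this is at most $e^5$ for $|\zeta|\le1/\|\xi\|_1$. By Cauchy's estimate, the $p$-th Taylor coefficient of $\zeta\mapsto\ell(\zeta\xi)$ has norm at most $e^{5/2}\|\xi\|_1^p$.

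The even coefficients cancel in $q_+-q_-$. The first coefficient is linear in $\xi$, so its expectation has norm at most $e^{5/2}\|\mathbb E\xi\|_1$. Since $\|\xi\|_1\le1/2$, the remaining coefficients contribute at most $C\,\mathbb E\|\xi\|_1^3$. ∎

### A.2 Proof of Proposition 1

**The term $T^{-1/2}$.** Take $\lambda=u=1$ and $g=0$, and compare $h=0$ with $h=\theta h_0$. The Kullback–Leibler divergence of the second law from the first is at most

$$\mathbb E\int_0^T(\theta h_0*N_i)^2\le CT\theta^2.$$

Taking $\theta=cT^{-1/2}$ gives this term. We may now assume $v>T^{-1/2}$.

**The two scenarios.** Let $s=c_0\min\{v,T^{-1/6}\}$ for a small constant $c_0$. Take $\Gamma$, $\tilde N$ and $\beta$ as in Section 4.1. Let $\Gamma_1$ be independent of them, with the law of $\Gamma_0$. Put $\tau=T^{-2}$ and $\phi_\tau=\tau^{-1}\phi(\cdot/\tau)$. In both scenarios the prior on the source intensity is $\lambda=\phi_\tau*\Gamma$. The other parameters are:

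| Scenario | $g$ | $h$ | $u$ |
|---|---|---|---|
| $+$ | $h_0$ | $0$ | $(2-h_0*\Gamma_1)_+$ |
| $-$ | $-h_0$ | $2\beta h_0$ | $2+h_0*\Gamma_1$ |

Both processes $u$ are stationary, with $\rho(k)=0$ for $k\ge1$. For $s\le1/7$, the $L^8$ norm of $\int_0^1|u|$ is at most $2+(2/s+7)s\le5$.

Divide the line into cells of length $\sigma_h/10$. By Chernoff's bound, outside an event of probability $CTe^{-c/s}=o(1)$, every cell meeting $[-4,T+4]$ has $\Gamma$-mass and $\Gamma_1$-mass between $0.9$ and $1.1$ times its length. On the remaining event, $1/2\le m\le3/2$, and each of $h_0*\Gamma$, $h_0*\lambda$ and $h_0*\Gamma_1$ is at most $3/2$ on $[0,T]$.

Moreover $\mathbb E\langle(m-1)^2\rangle\le s\le c_0v$. By Markov's inequality, both priors lie in $\mathcal M(T,v)$ with probability at least $1-c_0-o(1)$.

**Removing the smoothing.** Generate $N_i$ by displacing the points of $\tilde N$ independently with density $\phi_\tau$. Since $\int|h_0(t-r)-h_0(t)|\,dt\le2|r|/\sigma_h$,

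$$\mathbb E\int_0^T\big(|h_0*\lambda-h_0*\Gamma|+|h_0*N_i-h_0*\tilde N|\big)\le CT\tau=o(1).$$

The total variation distance between Poisson laws is at most the $L^1$ distance between their intensities. At a cost of $o(1)$, we may therefore replace $(\lambda,N_i)$ by $(\Gamma,\tilde N)$ in the target intensity, and drop the positive part in $u$. After this change, $N_i$ carries no information beyond $\tilde N$.

By (4), given $\tilde N$, the two target intensities are distributed as

$$2+\beta h_0*\tilde N\ \pm\ h_0*(\Gamma_0-\Gamma_1)\ \pm\ \beta\sum_k(E_k-1)h_0(\cdot-x_k).$$

Exchange $\Gamma_0$ and $\Gamma_1$ in scenario $-$, which leaves its law unchanged. The intensities become

$$b\pm\beta\sum_k(E_k-1)h_0(\cdot-x_k),\qquad b=2+\beta h_0*\tilde N+h_0*(\Gamma_0-\Gamma_1).$$

With probability $1-o(1)$, we have $b\ge1/2$ on $[0,T]$.

**Comparing the laws.** Condition on $(\tilde N,\Gamma_0,\Gamma_1)$ and restrict all functions to $[0,T]$. For $x_k\in[-1,T]$, set

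$$n_k=\tilde N([x_k-1,x_k+1]),\qquad b_k=\frac{\mathbf 1_{[x_k,x_k+\sigma_h]}}{2n_k},$$

$$\xi_k=\beta\big(\min\{E_k,\beta^{-1/3}\}-1\big)h_0(\cdot-x_k).$$

If $p$ of the intervals $[x_k,x_k+\sigma_h]$ cover a given time, each of them has $n_k\ge p$. Hence $\sum_kb_k\le1/2$.

The counts of $\tilde N$ on unit intervals have uniformly bounded exponential moments, and $\beta^{-1/3}\ge T^{1/18}$. So, with probability $1-o(1)$, all $n_k$ and $E_k$ are at most $\beta^{-1/3}$. In that case the truncation in $\xi_k$ is inactive. The bound on $n_k$ also gives $|\xi_k|\le b_k/2$ for large $T$.

The mean of $\min\{E_k,\beta^{-1/3}\}-1$ has absolute value $\exp(-\beta^{-1/3})\le C\beta^2$. Lemma A.1 now bounds the conditional $H^2$ by $C\beta^6\sum_kn_k^3$. Since $\mathbb E\sum_kn_k^3\le CT$, the two data laws satisfy

$$\mathrm{TV}\le C\sqrt T\beta^3+o(1)\le Cc_0^3+o(1).$$

Choose $c_0$ small. The two values of $\theta$ differ by $2\beta\ge s$, and Le Cam's bound completes the proof. ∎

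### A.3 Proof of Proposition 2

We replace the gamma measure by a smooth conjugate prior. Set

$$\tau=\big\lceil T^{\epsilon/(4k+5)}\big\rceil^{-1},\qquad s=\tau^{4k+5},\qquad\nu=\tau/s,\qquad\beta=\frac s{1+s},\qquad A=c_0T^{-1/6}.$$

Fix an integer $d\ge(4k+5)/(3\epsilon)$, so that $\tau^d\le T^{-1/3}$.

**The prior.** Choose a smooth $\omega\ge0$, supported in $[-1,1]$, with $\sum_{l\in\mathbb Z}\omega(t-l)=1$. On the $d$-dimensional space of polynomials of degree less than $d$, define

$$J(P)=\int\omega\,(e^P-1-P).$$

This function is convex, vanishes with its gradient at $0$, and has a positive definite Hessian there. Hence $J(P)\ge c\min\{|P|,|P|^2\}$ for any fixed norm.

Draw $P_l$ independently with density proportional to $e^{-\nu J}$. Put

$$\omega_l(t)=\omega(t/\tau-l),\qquad\lambda_l(t)=\omega_l(t)e^{P_l(t/\tau-l)},\qquad\lambda=\sum_l\lambda_l.$$

Convexity gives $J(P/2)\le J(P)/2$. A change of variables then gives $\mathbb Ee^{\nu J(P_l)/2}\le2^d$.

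Consequently, with probability $1-o(1)$, all of the $O(T/\tau)$ relevant polynomials satisfy $J(P_l)\le\nu^{-1/2}$, and hence $|P_l|\le C\nu^{-1/4}$. On this event,

$$\|\lambda-1\|_{C^k[-1,T+1]}\le C\nu^{-1/4}\tau^{-k}=C\tau\to0.$$

Also, $2x\le e^x$ implies $\int\lambda_l\le\tau(2+2J(P_l))$. So $\tau^{-1}\int\lambda_l$ has bounded moments of every order.

**The posterior mean.** Write $N_i=\sum_lN^l$, where the $N^l$ are conditionally independent Poisson processes with intensities $\lambda_l$. Reveal all the $N^l$, and let $\mathcal F$ be the σ-field that they generate.

Given $\mathcal F$, the polynomials are independent. Viewed as a polynomial in $t$, the $l$-th has density proportional to

$$\exp\Big\{s^{-1}\int\omega_lP-(1+s^{-1})\int\omega_le^P+N^l(P)\Big\}.$$

Its derivative in the direction of a polynomial $p$ is integrable, since $\int\lambda_l$ has finite mean. That derivative therefore integrates to zero. This gives

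$$\mathbb E[R_l(p)\mid\mathcal F]=0\quad\text{for }\deg p<d,\qquad R_l=\lambda_l-(1-\beta)\omega_l-\beta N^l.\tag{5}$$

**The two scenarios.** Take $g=\pm Ah_0$ and $u=2\mp A(1-\beta)$. Take $h=0$ in scenario $+$ and $h=2A\beta h_0$ in scenario $-$. Both priors lie in the required class with probability $1-o(1)$. The target intensities are

$$2+A\beta h_0*N_i\ \pm\ A\sum_lh_0*R_l.$$

For each integer $q$, let $R^q$ be the sum of the $R_l$ with $l\tau\in[q,q+1)$. Let $Z_q$ be the sum of their total variations. By Minkowski's inequality and Poisson moment bounds, $Z_q$ has bounded moments of every order. Define

$$b_q=\tfrac14\mathbf 1_{[q-1,q+3]},\qquad\xi_q=A\,(h_0*R^q)\,\mathbf 1\{Z_q\le A^{-1/2}\}.$$

Then $\sum_qb_q\le1$ almost everywhere, and $|\xi_q|\le b_q/2$ for large $T$. The probability that any of the $O(T)$ relevant truncations is active is at most $CTA^7=o(1)$.

On the support of $R_l$, the function $h_0(t-\cdot)$ is within $C\tau^d$ of a polynomial of degree less than $d$. Combining (5) with the inequality $Z\mathbf 1\{Z>A^{-1/2}\}\le A^2Z^5$ gives

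$$|\mathbb E[\xi_q(t)\mid\mathcal F]|\le CA\tau^d\,\mathbb E[Z_q\mid\mathcal F]+CA^3\,\mathbb E[Z_q^5\mid\mathcal F].$$

Also $\|\xi_q\|_q\le CAZ_q$. Apply Lemma A.1 on $[0,T]$, conditionally on $\mathcal F$, and take expectations:

$$\mathbb EH^2\le CT(A^2\tau^{2d}+A^6)\le Cc_0^2.$$

For small $c_0$, Le Cam's bound applies. The two values of $\theta$ differ by $2A\beta\ge cT^{-1/6-\epsilon}$. ∎

## Appendix B Proofs of the Upper Bounds

### B.1 Preliminary Work

The space $H_0^1(-5,5)$ is closed under multiplication, with $\|ww'\|\le C\|w\|\|w'\|$. Point evaluation is bounded on it. For $(g',h')\in\Theta$, the maps $\eta\mapsto g'^*\eta$ and $\eta\mapsto h'^*\eta$ take values in this space and have norm at most $1$. Hence all the substitutions below are bounded operations on truncated series, uniformly over $\Theta$.

The set $\Theta$ is compact in the $H^{-1}(\mathbb R)$ metric. The function $\hat L$ is continuous in this metric, because the coefficients of $\hat F$ are finite measures and $\|\mu^*\eta\|_\infty\le\|\mu\|_{H^{-1}}\|\eta\|$. So (3) has a measurable solution.

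Assumption 2 gives $\Lambda(I)\le CT^{1/8}$ for every interval $I\subset[1,T-1]$ of bounded length. It also gives $\int_{11}^{T-12}m\ge(T-1)/2-CT^{1/8}$. For large $T$, it follows that

$$\kappa_1(w)\ge\tfrac14\int w\qquad\text{for }w\ge0\text{ supported in }[-5,5].\tag{6}$$

**Lemma B.1.** We have $\|M\|\le C$ and $\mathbb E\|\hat M-M\|^2\le C/T$.

*Proof.* Consider one coefficient of $\hat M$, and split its integral over $t$ into unit pieces $X_k$. Regard these as Hilbert–Schmidt forms, whose norm dominates the operator norm. Let $I_k=[k-5,k+6]\cap[1,T-1]$.

Point evaluations are bounded, so $\|X_k\|$ is at most a constant times the fourth power of one plus the number of events involved. Poisson moment bounds and Assumptions 1–3 give

$$\mathbb E\|X_k\|^2\le C\big(1+\Lambda(I_k)^8\big),\qquad\sum_k\mathbb E\|X_k\|^2\le CT.$$

This bounds $\|M\|$.

Given $u$, the variables $X_k$ and $X_l$ are independent when $|k-l|\ge12$. Moreover $\mathbb E[X_k\mid u]$ depends only on $u$ restricted to $I_k$. Applying the definition of $\rho$ in each coordinate of an orthonormal basis gives, for such $k$ and $l$,

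$$|\mathbb E\langle X_k-\mathbb EX_k,\,X_l-\mathbb EX_l\rangle|\le\rho(|k-l|-11)\big(\mathbb E\|X_k\|^2\,\mathbb E\|X_l\|^2\big)^{1/2}.$$

For the other pairs use Cauchy–Schwarz. Summing and dividing by $(T-12)^2$ proves the lemma. ∎

The next lemma is the main step. It shows that a nearly vanishing mixed part determines the total impact, whatever the background.

**Lemma B.2.** Let $(g',h')\in\Theta$, $L=L(g',h')$ and $\Delta=\theta-h'([0,1])$. Then

$$|\Delta|\le C(v+L)\qquad\text{and}\qquad|\Delta|\le C\big(L^{1/3}+T^{-3/8}\big).$$

*Proof.* For a test function $\eta$, put

$$D=(h-h')^*\eta,\qquad a=g^*\eta,\qquad a'=g'^*\eta,\qquad Y=a-a',\qquad K=D+Y.$$

We write $\approx$ when two forms differ by at most $CL$ on arguments of norm at most $1$.

By (2), the mixed part of $\psi(Q(w,\eta))$ has norm $L$, where

$$Q(w,\eta)=(1+w-a')e^D-1+a=we^D+K+q_2+q_3+\cdots,$$

$$q_2=\tfrac12D^2-a'D,\qquad q_3=\tfrac16D^3-\tfrac12a'D^2.$$

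**Step 1: terms linear in $\eta$.** Polarizing these terms in $w$ gives, for $n=1,2,3$,

$$\kappa_{n+1}(w_1,\dots,w_n,K)\approx-\sum_{l=1}^n\kappa_n(w_1,\dots,Dw_l,\dots,w_n).\tag{7}$$

Use the subscript $0$ for quantities computed from $\eta=\phi$, and the subscript $1$ for those computed from $\eta=\chi$. The functions $D_0$ and $Y_0$ vanish outside $[-2,2]$. On that interval, $D_1=\Delta$ and $Y_1$ equals a constant $\gamma$.

Take $n=1$, $w_1=\phi$ and $\eta=\chi$ in (7). This gives

$$|\Delta|\,\kappa_1(\phi)\le|\kappa_2(\phi,K_1)|+CL.$$

Both $\phi$ and $K_1$ are signed mixtures of indicators of unit intervals in $[-5,5]$, with bounded total weight. By Assumption 2, $\Lambda_S(\phi)$ and $\Lambda_S(K_1)$ therefore have variance at most $Cv$. So $|\kappa_2(\phi,K_1)|\le Cv$, and (6) proves the first claim.

**Step 2: the term linear in $w$ and cubic in $\eta$.** This term gives

$$\begin{aligned}0\approx{}&\tfrac16\kappa_1(wD^3)+\tfrac12\kappa_2(wD^2,K)+\kappa_2(wD,q_2)+\kappa_2(w,q_3)\\&+\tfrac12\kappa_3(wD,K,K)+\kappa_3(w,q_2,K)+\tfrac16\kappa_4(w,K,K,K).\end{aligned}$$

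Repeated use of (7) gives

$$\begin{aligned}
\kappa_2(wD^2,K)&\approx-\kappa_1(wD^3),\\
\kappa_3(wD,K,K)&\approx\kappa_1(wD^3)-\kappa_2(wD,DK),\\
\kappa_3(w,q_2,K)&\approx-\kappa_2(wD,q_2)-\kappa_2(w,Dq_2),\\
\kappa_4(w,K,K,K)&\approx-\kappa_1(wD^3)+3\kappa_2(wD,DK)+2\kappa_2(w,D^2K).
\end{aligned}$$

After substitution, everything cancels except $\kappa_2(w,\,q_3-Dq_2+D^2K/3)$. The second argument equals $D^2(2a+a')/6$. Hence

$$\kappa_2\big(w,D^2(2a+a')\big)\approx0.\tag{8}$$

**Step 3: exchanging the two pairs.** Our hypothesis says that

$$\psi(Q(w,\eta))=\psi(w)+V(\eta)+R(w,\eta),\qquad\|R\|=L,$$

for some series $V$. The inverse of $w\mapsto Q(w,\eta)$ is

$$\tilde Q(w,\eta)=(1+w-a)e^{-D}-1+a'.$$

Substituting it for $w$ shows that the mixed part of $\psi(\tilde Q(w,\eta))$ has norm at most $CL$. Therefore (8) also holds with $(a,a',D)$ replaced by $(a',a,-D)$. Subtracting the two versions gives $\kappa_2(w,D^2Y)\approx0$.

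Polarize this relation, with two copies of $\chi$ and one copy of $\phi$:

$$\kappa_2(w,\ \Delta^2Y_0+2\Delta\gamma D_0)\approx0.\tag{9}$$

By (7), $\kappa_3(w,K_0,K_1)\approx\kappa_1(wD_0D_1)-\kappa_2(w,D_1K_0)$. The left side is symmetric in the two subscripts. Since $D_1K_0-D_0K_1=\Delta Y_0-\gamma D_0$, we obtain

$$\kappa_2(w,\ \Delta Y_0-\gamma D_0)\approx0.\tag{10}$$

Adding $2\Delta$ times (10) to (9) gives $\Delta^2\kappa_2(w,Y_0)\approx0$.

Define $\mathcal C(w,w')=\kappa_1(ww')+\kappa_2(w,w')$. The case $n=1$ of (7) reads $\mathcal C(w,D_0)\approx-\kappa_2(w,Y_0)$. Therefore

$$\Delta^2\,|\mathcal C(w,D_0)|\le CL\|w\|.\tag{11}$$

**Step 4: positivity.** Put $W=\phi*D_0$ and $w=\phi*W$. Their supports lie in $[-3,3]$ and $[-4,4]$, respectively. With $\|\cdot\|_2$ denoting the $L^2$ norm,

$$\|w\|\le C\|W\|_2,\qquad|\Delta|=\Big|\int W\Big|\le\sqrt6\,\|W\|_2.$$

Translating both arguments of $\mathcal C$ by at most $1$ changes the range of $S$ by a set of length at most $2$. Local masses of $\Lambda$ are at most $CT^{1/8}$. So, for the bounded functions used here, the translation changes $\mathcal C$ by at most $CT^{-3/4}$. Since $\phi$ is even,

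$$\mathcal C(\phi*W,D_0)=\mathcal C(W,\phi*D_0)+O(T^{-3/4})\ge\tfrac14\|W\|_2^2-CT^{-3/4}.$$

The inequality uses (6) and the fact that $\kappa_2(W,W)$ is a variance.

Together with (11), this shows that either $\|W\|_2\le CT^{-3/8}$ or $\Delta^2\|W\|_2\le CL$. In both cases the second claim follows. ∎

### B.2 Proof of Proposition 3

Let $\varepsilon=\|\hat M-M\|$. On the event $\varepsilon\le1$, we have $\|\hat F-F\|\le C\varepsilon$, and so $\sup_\Theta|\hat L-L|\le C\varepsilon$. Since $L(g,h)=0$, the definition of the estimator gives $L(\hat g,\hat h)\le C\varepsilon$ on this event.

The complementary event has probability at most $C/T$ by Lemma B.1, and $|\hat\theta-\theta|\le1$ always. Lemmas B.1 and B.2 and Jensen's inequality give

$$\mathbb E|\hat\theta-\theta|\le C\min\{v+T^{-1/2},\ T^{-1/6}\}\le C\,r(T,v).\qquad∎$$

### B.3 Proof of Proposition 4

(a) By (2), $F_{10}(\phi)=\kappa_1(\phi)\ge1/4$ and

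$$F_{11}(\phi,\chi)=\theta\,\kappa_1(\phi)+\kappa_2\big(\phi,(g+h)^*\chi\big).$$

The last term is $O(v)$, as in Step 1 above. When $\varepsilon$ is below a small constant, the empirical ratio is within $C\varepsilon$ of the population ratio. The complementary event has probability $O(1/T)$.

(b) Write $\phi^t=\phi(\cdot-t)$ and $\chi^t=\chi(\cdot-t)$, and set

$$\check\theta=\frac{\int_6^{T-6}\big(N_i(\phi^t)-\Lambda(\phi^t)\big)\,N_j(\chi^t)\,dt}{\int_6^{T-6}\Lambda(\phi^t)\,dt}.$$

For each $t$, the integrand in the numerator has mean $\Lambda(\phi^t\,h^*\chi^t)=\theta\Lambda(\phi^t)$. So $\check\theta$ is unbiased. The block argument of Lemma B.1 bounds the variance of the numerator by $CT$. By (6), the denominator is at least $(T-12)/4$. ∎
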